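\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bB}{\mathbf B}\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}\newcommand{\bN}{\mathbf N}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bX}{\mathbf X}\newcommand{\kr}{\mathcal K}
\newcommand{\E}{\mathbb E}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\val}{val}\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}\newtheorem{remark}{Remark}

\begin{document}
\title{A Classical-Quantum Gel'fand-Pinsker Channel\\ Whose Capacity Is Not a Computable Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider memoryless channels with classical input and quantum output whose i.i.d.\ classical states are known non-causally to the sender. Boche, Cai and N\"otzel described their capacity by regularized formulas. We show that the regularization cannot be replaced by any entropic optimization over finitely many systems of bounded dimension. There is one fixed channel, with finite alphabets, uniformly distributed states and rational output density matrices, whose capacity is not a computable real number: its digits decide the halting problem.

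The result follows from an exact coding theorem. Every optimization of a local statistic over the finite actions of a free group is, up to an explicit affine map, the capacity of such a channel. Using the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick, we then construct one such optimization problem with a non-computable value. The alphabets and the output dimension of our channel are very large.
\end{abstract}

\section{Introduction}
We study the transmission of messages from a sender (Alice) to a receiver (Bob) over a channel that depends on a random state, which Alice sees and Bob does not. For classical channels the capacity was found by Shannon \cite{shannon} when Alice learns the states causally, and by Gel'fand and Pinsker \cite{gp} when she knows them in advance. Both answers are single-letter formulas.

Boche, Cai and N\"otzel \cite{bcn} let the output be a quantum system, keeping inputs and states classical. They obtained a single-letter formula in the causal case and two regularized formulas in the non-causal case. They stressed how strongly this seems to affect numerical evaluation, and left open whether the difficulty lies in the formulas or in the capacity. Later treatments use information-spectrum or regularized expressions \cite{warsi,pereg}, or analyze particular channels \cite{bernard}. The entanglement-assisted problem was studied by Dupuis \cite{dupuis}.

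We show that the difficulty lies in the capacity, and that it is already present in a single channel. The capacity of this channel is a non-computable number. This says more than that no algorithm works for all channels. Such a statement would still allow each channel to have its own finite formula, with a block length or auxiliary dimension that we are unable to determine. Our result excludes this too.

Several related results are known. Non-additivity with classical inputs occurs for wiretap channels \cite{tikku}. No algorithm approximates the capacity of all channels with memory \cite{elkouss}, and hardness results for memoryless quantum channels appear in \cite{bmz}. Individual channels with non-computable capacity have recently been reported for finite-state channels, for interference channels and for channels with quantum inputs; see the introduction of \cite{gaussian}. The model of \cite{bcn} has no memory and only two terminals, and every state that Bob can receive is fully separable. We know of no earlier example of a non-computable capacity in this model.

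The work closest to ours is that of Xiao \cite{xiao}, who proved that no algorithm approximates the quantum capacity when the dimensions are part of the input. That proof encodes the subgroup tests of Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv} in a difference of two entropies. We use the same starting point and two devices that appear there. The positions in a block serve as the points of a group action, and each input letter lists random identifiers and deterministic colours of its supposed neighbours. The reduction in \cite{xiao} is approximate and uses a new channel for each Turing machine.

To obtain a single number we need two exact statements. The first is a coding theorem without error term. Our channel emits quantum fingerprints \cite{bcww} of classical labels. Two equal fingerprints lie in the symmetric subspace, which lowers the output entropy by almost one bit. We show that arranging the fingerprints in equal pairs is exactly optimal, because every error in the converse is bounded by a small multiple of a loss that the code itself incurs. The second statement is the construction of one subgroup test that runs the tests of all Turing machines at once, in such a way that violating its rules never pays.

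\section{Notation}
Alphabets are finite, Hilbert spaces are finite dimensional, and $\log$ is to base two. We write $[n]:=\{1,\ldots,n\}$. The symbols $H$, $h_2$, $S$, $D$ and $I$ stand for Shannon entropy, binary entropy, von Neumann entropy, relative entropy and mutual information. The trace norm, Hilbert-Schmidt norm and operator norm are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. A state is \emph{rational} if its matrix entries have rational real and imaginary parts.

On $\mathbb C^d$ we write $\pi_1$ for the maximally mixed state. The maximally mixed state on the symmetric subspace of $\mathbb C^d\otimes\mathbb C^d$ is $\pi_2$, and
\begin{align}
\omega:=2\log d-S(\pi_2)=\log\frac{2d}{d+1}.
\end{align}
A \emph{$\theta$-random} subset of a finite set contains each element independently with probability $\theta$. The free group on $g_1,\ldots,g_k$, $k\geq1$, is $\mathbb F_k$. Its unit is $1$, and $\bB_h$ is the set of its elements of length at most $h$. An \emph{action} is a left action on a finite nonempty set.

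\section{Definitions and preliminary results}
We use strong subadditivity, monotonicity of relative entropy and Pinsker's inequality, and the fact that conditional entropies of separable states are non-negative. We also need the following continuity bound \cite{winter}: if $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\leq\delta\leq1$, then
\begin{align}\label{eq:afw}
|S(A|B)_\rho-S(A|B)_\sigma|\leq2\delta\log\dim A+(1+\delta)h_2\big(\tfrac{\delta}{1+\delta}\big).
\end{align}

\begin{definition}[Test]
A test $T=(k,h,f)$ consists of $k,h\in\mathbb N$ and a function $f$ from the subsets of $\bB_h\subset\mathbb F_k$ to the non-negative integers. Its value is
\begin{align}
\val(T):=\sup\frac1n\sum_{i=1}^nf(\{v\in\bB_h:vi=i\}),
\end{align}
where the supremum is over all $n$ and all actions of $\mathbb F_k$ on $[n]$. The test is loopless if the supremum is unchanged when restricted to actions in which no generator has a fixed point.
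\end{definition}
Up to normalization this is the sofic value of \cite{bclv}. A more flexible language will be convenient. Fix a finite list of names for partial injections and for subsets. A \emph{structure} is a finite nonempty set equipped with such partial injections and subsets. A function of a structure and one of its points is \emph{local} if it depends only on the isomorphism type of a ball of fixed radius around the point.

\begin{lemma}\label{lem:local}
Let $\varphi$ be a local function with values in the non-negative integers. The supremum, over all structures, of the average of $\varphi$ is the value of a loopless test.
\end{lemma}

The next statement is quoted from \cite[Theorems 7.3 and 7.4]{bclv} and \cite[Theorem 2.31]{bcv}, which strengthen \cite{mipre}. We have taken the conjunction of the challenges of positive weight.

\begin{lemma}[\cite{bclv,bcv}]\label{lem:bclv}
From the index $e$ of a Turing machine one can compute $k_e\in\mathbb N$, a rational $\lambda_e>0$, and a Boolean formula $\Phi_e(x)$ whose atoms are statements $vx=x$ with $v\in\mathbb F_{k_e}$, with the following properties. If machine $e$ halts, some action satisfies $\Phi_e$ at every point. Otherwise $\Phi_e$ fails on at least a fraction $\lambda_e$ of the points of every action.
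\end{lemma}

All parameters of our channels are functions of one large integer $u$:
\begin{align}
\begin{gathered}
d:=2^u,\qquad m:=2^{u^{18}},\qquad L:=(2u^3+1)d^{2u^3+4},\\
\zeta:=u^{-2},\qquad\eps:=u^{-5},\qquad\gamma:=u^{-8},\qquad\eta:=d^{-1/20}.
\end{gathered}
\end{align}
Let $\bG$ be the Clifford group on $u$ qubits, modulo phases. It satisfies $\log|\bG|=O(u^2)$ and maps rational states to rational states. It is a $2$-design \cite{dankert}, so every pure state $\psi$ obeys
\begin{align}\label{eq:design}
\frac1{|\bG|}\sum_{U\in\bG}(U\psi U^*)^{\otimes2}=\pi_2.
\end{align}
Given a set $\bL$ of \emph{labels} and pure states $\psi_\ell$, $\ell\in\bL$, we call a pair $y=(\ell,U)\in\bL\times\bG$ a \emph{signal} and put $\psi_y:=U\psi_\ell U^*$.

\begin{lemma}\label{lem:signals}
Let $|\bL|\leq m^{A}$ for a constant $A$, and let $u$ be sufficiently large in terms of $A$. There are rational pure states $\psi_\ell$ on $\mathbb C^d$ with the following properties.
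\begin{itemize}
\item[(a)] Distinct signals satisfy $\tr\{\psi_y\psi_{y'}\}\leq3/4$.
\item[(b)] Let $j\in\{1,2\}$, $0\leq r\leq u^3$, and let $X$ be Hermitian with $\|X\|\leq1$. For all but at most $L$ labels $\ell$, the inequality
\[\tr\{X\,(\psi_{(\ell,U)}^{\otimes j}-\pi_j)\otimes\psi_{y_1}\otimes\cdots\otimes\psi_{y_r}\}\leq\eta\]
holds for all $U\in\bG$ and all signals $y_1,\ldots,y_r$ whose labels differ from $\ell$.
\item[(c)] If $\bL'\subset\bL$ has $m^2$ elements and $\mu$ is a distribution on $\bL'\times\bG$, then
\[S(\pi_2)-S\Big(\sum_y\mu(y)\psi_y^{\otimes2}\Big)\leq6u^{-17}\big(\log|\bL'\times\bG|-H(\mu)\big).\]
\end{itemize}
\end{lemma}
Property (b) resembles the non-malleability of extractors \cite{dodis}. Lemmas \ref{lem:local} and \ref{lem:signals} are proved in the appendix.

Our last tool is an entropy increment argument of the kind familiar from regularity lemmas. Let $q$ be a distribution on a finite set, each point of which determines a state of a quantum system $Q$. We call $q$ \emph{stable} if $I(1_E;Q)\leq\gamma h_2(q(E))$ for every event $E$.

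\begin{lemma}\label{lem:stable}
There is a function $Z$ on the underlying set such that $\gamma H(Z)\leq I(Z;Q)$ and all conditional distributions $q_z$ are stable. If $q$ is stable and $q(E)>0$, the state $\sigma$ of $Q$ and its version $\sigma_E$ conditioned on $E$ satisfy
\begin{align}\label{eq:stable}
\|\sigma_E-\sigma\|_1^2\leq2\gamma\,(1-\ln q(E)).
\end{align}
\end{lemma}
\begin{proof}
Choose a partition $Z$ that maximizes $I(Z;Q)-\gamma H(Z)$. The trivial partition gives zero, and splitting a cell cannot increase the maximum. This proves the first claim. For the second, put $t=q(E)$. Then
$tD(\sigma_E\|\sigma)\leq I(1_E;Q)\leq\gamma h_2(t)\leq\gamma t(1-\ln t)/\ln2$, and Pinsker's inequality applies.
\end{proof}

\section{Operational Definitions}
A channel $W=W_{\bS\times\bX\to\kr}$ assigns a state $\rho_{s,x}$ on $\kr$ to each channel state $s\in\bS$ and input $x\in\bX$. It is \emph{rational} if all $\rho_{s,x}$ are. The channel states $\mathfrak S_1,\mathfrak S_2,\ldots$ are i.i.d.\ with distribution $p$, and $\rho_{s^n,x^n}:=\bigotimes_i\rho_{s_i,x_i}$.

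\begin{definition}[Non-causal code]
A code of length $n$ for $M_n$ messages consists of a stochastic map $E$ from $[M_n]\times\bS^n$ to $\bX^n$ and a POVM $(D_j)_{j\in[M_n]}$ on $\kr^{\otimes n}$. Its error is
\[1-\frac1{M_n}\sum_{j,s^n,x^n}p^{\otimes n}(s^n)E(x^n|j,s^n)\tr\{\rho_{s^n,x^n}D_j\}.\]
\end{definition}
\begin{definition}[Capacity]
The capacity $C(W,p)$ is the supremum of $\liminf_n\frac1n\log M_n$ over all sequences of codes whose error tends to zero.
\end{definition}
Let
\begin{align}\label{eq:nletter}
C^{(n)}(W,p):=\frac1n\max\big(I(\mathfrak U;B^n)-I(\mathfrak U;\mathfrak S^n)\big).
\end{align}
Here $B^n$ is the output, and the maximum is over the conditional distributions, given $\mathfrak S^n$, of the inputs and of a classical variable $\mathfrak U$ with at most $(2|\bS||\bX|)^n$ values. By \cite[Theorem 2]{bcn}, these numbers are lower bounds on $C(W,p)$ and converge to it.

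\begin{definition}[Computable number]
A real number is computable if some algorithm, on input $l\in\mathbb N$, returns a rational number within $1/l$ of it.
\end{definition}

\section{Main Results}
Our first result is an exact coding theorem.
\begin{theorem}\label{thm:exact}
Let $T=(k,h,f)$ be a loopless test. For every sufficiently large integer $u$ there is a rational channel $W$ such that, with $p$ the uniform distribution,
\begin{align}\label{eq:capacity}
C(W,p)=\log|\bB_{h+1}|+\frac{k}{u^4}\log\frac{2^{u+1}}{2^u+1}+\frac{\val(T)}{u^5}.
\end{align}
\end{theorem}
\begin{remark}
No limit in $u$ is taken. Once $u$ exceeds a threshold depending on $T$, one finite channel determines $\val(T)$ to every precision.
\end{remark}
We apply this to one particular test.
\begin{theorem}\label{thm:single}
There is a rational channel $W$, with finite alphabets and finite dimensional output, whose capacity $C(W,p)$ for uniform $p$ is not a computable number. Access to arbitrarily good rational approximations of $C(W,p)$ allows one to decide the halting problem.
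\end{theorem}
\begin{corollary}\label{cor:formula}
The channel of Theorem \ref{thm:single} has the following properties.
\begin{itemize}
\item[(i)] $C^{(n)}(W,p)<C(W,p)$ for every $n$. No computable function $l\mapsto n(l)$ satisfies $C(W,p)-C^{(n(l))}(W,p)\leq1/l$ for all $l$.
\item[(ii)] The number $C(W,p)$ is not first-order definable without parameters in $(\mathbb R,+,\cdot,<,\exp)$.
\end{itemize}
\end{corollary}
\begin{remark}
The entropy of a matrix of fixed size is definable in this structure. Hence (ii) excludes every expression built from finitely many copies of $(W,p)$ and finitely many classical or quantum auxiliary systems of fixed finite dimensions by means of entropies, rational constants, arithmetic, and nested suprema and infima. Constraints such as Markov conditions are allowed, and the dimensions may be arbitrarily large. In contrast, the causal capacity of the same channel is computable by \cite[Theorem 1]{bcn}.
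\end{remark}
\begin{remark}
The corollary does not exclude formulas that take a supremum over auxiliary systems of unbounded dimension. We have not tried to keep the channel small, and our results say nothing about small cases such as qubit outputs.
\end{remark}

\section{Proofs}
We begin by describing the channel of Theorem \ref{thm:exact}. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $T$, and $u$ is large in terms of $T$. Put $b:=\max f$. A \emph{colour} is a residue modulo $|\bB_{h+1}|$.

The channel state consists of an \emph{identifier} $c\in[m]$ and, for each $t\in[k]$, two \emph{keys} $\alpha_t^+,\alpha_t^-\in[m]$ and an element $U_t\in\bG$. All components are independent and uniform. The input consists of
\begin{itemize}
\item a colour $\nu(v)$ and a number $\hat c(v)\in[m]$ for each $v\in\bB_{h+1}$,
\item elements $\hat\alpha_t^+,\hat\alpha_t^-\in[m]$ and $\hat U_t\in\bG$ for each $t\in[k]$,
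\item a \emph{payload} of $b$ bits.
\end{itemize}
We call $\nu(1)$ the \emph{own colour} and $f(\{v\in\bB_h:\nu(v)=\nu(1)\})$ the \emph{score} of the input. For $v\in\bB_{h+1}$ set
\begin{align}\label{eq:card}
\beta(v):=\begin{cases}(\nu(v),c)&\text{if }\nu(v)=\nu(1),\\(\nu(v),\hat c(v))&\text{otherwise.}\end{cases}
\end{align}
For each $t$ form the two labels
\begin{align}
\ell_t^+&:=\big(t,\ \alpha_t^+,\ \hat\alpha_t^-,\ (\beta(v))_{v\in\bB_h},\ (\beta(vg_t))_{v\in\bB_h}\big),\\
\ell_t^-&:=\big(t,\ \hat\alpha_t^+,\ \alpha_t^-,\ (\beta(vg_t^{-1}))_{v\in\bB_h},\ (\beta(v))_{v\in\bB_h}\big).
\end{align}
They lie in a common set $\bL$ of size $m^{O(1)}$, for which we fix states as in Lemma \ref{lem:signals}. The output has three parts.
\begin{enumerate}
\item The own colour, without noise.
\item For each $t$, two registers in the states $\psi_{(\ell_t^+,U_t)}$ and $\psi_{(\ell_t^-,\hat U_t)}$. Each of these $2k$ registers is delivered with probability $\zeta$ and erased otherwise.
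\item The payload, with its last $b-\text{score}$ bits replaced by fresh uniform bits. It is delivered with probability $\eps$ and erased otherwise.
\end{enumerate}
Erasures are flagged to Bob and are independent of each other and of everything else. This defines a rational channel. In a block of length $n$ we add the position $i\in[n]$ as an index, and we write $f_i$ for the score at position $i$.

\begin{proof}[Direct part of Theorem \ref{thm:exact}]
Take an action on $[n]$ in which no generator has a fixed point. Colour the points greedily so that $vi$ and $i$ have different colours whenever $v\in\bB_{h+1}$ and $vi\neq i$. Let $\mathfrak U$ consist of a uniform residue, which is added to all colours, and of $n$ independent uniform payloads.

At position $i$ Alice sets $\nu_i(v)$ to the colour of $vi$ and $\hat c_i(v):=c_{vi}$. For $j=g_ti$ she sets
\[\hat\alpha^-_{i,t}:=\alpha^-_{j,t},\qquad\hat\alpha^+_{j,t}:=\alpha^+_{i,t},\qquad\hat U_{j,t}:=U_{i,t}.\]
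Then $f_i=f(\{v\in\bB_h:vi=i\})$, and the registers $(i,t,+)$ and $(g_ti,t,-)$ carry the same signal. By \eqref{eq:design}, their joint state before erasure, given $\mathfrak U$, is $\pi_2^{\otimes kn}$. The $2k$ registers of one position belong to different pairs.

Let $B_i$ be the output at position $i$. Before erasure it is maximally mixed. Given $\mathfrak U$, the colours are fixed, each completely delivered pair lowers the entropy by $\omega$, and a delivered payload lowers it by $f_i$. Hence
\[\sum_iS(B_i)-S(B^n|\mathfrak U)=n\log|\bB_{h+1}|+kn\omega\zeta^2+\eps\sum_if_i.\]
By Lemma \ref{lem:shuffle} in the appendix, this quantity divided by $n$ is a lower bound on the capacity. Since $T$ is loopless, the supremum over the actions is the right-hand side of \eqref{eq:capacity}.
\end{proof}

\begin{proof}[Converse part of Theorem \ref{thm:exact}]
Fix $n$. Let $\bN=\bN^+\cup\bN^-$ be the set of the $2kn$ registers $a=(i,t,\pm)$, split according to sign. Let $q$ be any distribution of states and inputs. We write $Y_a=(\ell_a,U_a)$ for the signal of register $a$ and $Q_a$ for its quantum system before erasure. The label $\ell_a$ contains the key $\alpha_a:=\alpha_{i,t}^\pm$. Put
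\begin{align}
\Gamma_q(J):=u|J|-S(Q_J),\qquad\Delta_q:=n\log|\bS|-H(\mathfrak S^n).
\end{align}
The function $\Gamma_q(J)$ is convex in $q$ and supermodular in $J\subset\bN$. Adding a register to $J$ increases it by an amount in $[0,u]$. Let $\bar\Gamma_q$ be its mean over a $\zeta$-random $J$. We will prove that, whenever all own colours are constant under $q$,
\begin{align}\label{eq:main}
\bar\Gamma_q+\eps\,\E\sum_if_i\leq n\big(k\omega\zeta^2+\eps\val(T)\big)+\Delta_q.
\end{align}

To see that this suffices, consider a code with uniform message $\mathfrak M$. Let $\mathfrak C$ be the sequence of own colours and $q$ the conditional distribution given $(\mathfrak M,\mathfrak C)$. Condition on the erasure flags and apply the chain rule to the three parts of the output. A delivered payload has $b$ bits, of which $b-f_i$ are fresh noise. Therefore
\[I(\mathfrak M;B^n)\leq n\log|\bB_{h+1}|-H(\mathfrak C|\mathfrak M)+\E\bar\Gamma_q+\eps\,\E\sum_if_i.\]
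The message is independent of the states, so $\E\Delta_q=I(\mathfrak S^n;\mathfrak M\mathfrak C)\leq H(\mathfrak C|\mathfrak M)$. Now \eqref{eq:main}, the Holevo bound and Fano's inequality give the converse.

In Steps 1 to 5 we assume in addition that $q$ is stable for the system $Q_\bN$, and we drop the index $q$. Step 6 removes this assumption.

\medskip\noindent\emph{Step 1: Twins.} For registers $a\neq a'$ and $V\in\bG$, consider the event
\[E=\{\ell_{a'}=\ell_a,\ U_{a'}=VU_a\}.\]
Undo $V$ on $Q_{a'}$ and test whether the pair lies in the symmetric subspace. This test never fails on $E$. By Lemma \ref{lem:signals}(a) it fails with probability at least $1/8$ outside $E$.

Suppose that $t:=1-q(E)$ lies in $(0,1/2]$. A failure has probability at least $t/8$ and rules out $E$. Thus $I(1_E;Q_\bN)\geq\frac t8\log\frac1t\geq h_2(t)/16$, contradicting stability. If instead $0<q(E)<1/2$, the test shows $\|\sigma_E-\sigma\|_1\geq1/8$, and \eqref{eq:stable} gives $q(E)\leq\exp(1-u^8/128)$.

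Call $a,a'$ \emph{twins} if $q(E)=1$ for some $V$. Together with equality this is an equivalence relation. Summing over $V$, we find
\begin{align}\label{eq:nontwin}
q(\ell_a=\ell_{a'})\leq2^{-u}\qquad\text{if $a\neq a'$ are not twins.}
\end{align}

\medskip\noindent\emph{Step 2: An action.} Call position $i$ \emph{good} if $\log|\bS|-H(\mathfrak S_i|\mathfrak S^{i-1})<\log m$. At most $\delta:=\Delta/\log m=u^{-18}\Delta$ positions are not good. Two different good positions cannot have almost surely equal identifiers or keys.

It follows that twins at good positions have the same $t$ and opposite signs. They therefore form a matching $\mathcal M$. Let $N$ be the number of registers in $\bN$ not covered by it, so that $|\mathcal M|=kn-N/2$. Put $g_ti:=j$ if $(i,t,+)$ is matched to $(j,t,-)$, and extend these partial injections arbitrarily to permutations. This gives an action of $\mathbb F_k$ on $[n]$.

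Call $i$ \emph{regular} if all registers at the positions $vi$, $v\in\bB_h$, are covered. At most $|\bB_h|N$ positions are not regular. A pair of $\mathcal M$ with $j=g_ti$ gives $\beta_i(vg_t)=\beta_j(v)$ and $\beta_j(vg_t^{-1})=\beta_i(v)$ for all $v\in\bB_h$. Following a word letter by letter, we obtain for regular $i$ that almost surely
\begin{align}\label{eq:honest}
\beta_i(v)=\beta_{vi}(1)=(\nu_{vi}(1),c_{vi})\qquad(v\in\bB_{h+1}).
\end{align}
In particular $\nu_i(v)$ is constant. If it equals $\nu_i(1)$, then $c_{vi}=c_i$ almost surely by \eqref{eq:card}. Both positions are good, so $vi=i$. Conversely, $vi=i$ implies $\nu_i(v)=\nu_i(1)$. Thus the score of a regular position is the one assigned by the action, and
\begin{align}\label{eq:score}
\E\sum_if_i\leq n\val(T)+O(N).
\end{align}

\medskip\noindent\emph{Step 3: Ideal pairs.} Call a pair of $\mathcal M$ \emph{ideal} if its positive register is at a regular position. Let $\bI$ be the set of registers in ideal pairs, so that $|\bN\setminus\bI|=O(N)$. Local unitaries do not change $\Gamma$, so from now on we undo the fixed element $V$ in every pair of $\mathcal M$.

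For an ideal pair $P=\{a,a'\}$ with $a$ positive, let $w_P:=(\alpha_a,\alpha_{a'},U_a)$. By \eqref{eq:honest}, the rest of its label is a function of $c^n$. Order the ideal pairs. The quantum systems of the pairs preceding $P$ can be prepared from $(c^n,w_{<P})$. Let $\tau$ be the product of copies of $\pi_2$ over the ideal pairs. Data processing and Lemma \ref{lem:signals}(c) give, for the state $\sigma_\bI$ of $Q_\bI$,
\begin{align*}
D(\sigma_\bI\|\tau)&\leq\sum_P\big(S(\pi_2)-S(Q_P|c^n,w_{<P})\big)\\
&\leq6u^{-17}\sum_P\big(\log(m^2|\bG|)-H(w_P|c^n,w_{<P})\big)\leq6u^{-17}\Delta.
\end{align*}
The last step holds because $c^n$ and the $w_P$ consist of distinct components of $\mathfrak S^n$. Write $\mathcal M(J)$ for the number of pairs of $\mathcal M$ inside $J$. For $J\subset\bI$, monotonicity yields
\begin{align}\label{eq:ideal}
\Gamma(J)=\omega\mathcal M(J)+D(\sigma_J\|\tau_J)\leq\omega\mathcal M(J)+6u^{-17}\Delta.
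\end{align}
Charging $u$ for each register outside $\bI$, we also get the rough bounds
\begin{align}\label{eq:rough}
\Gamma(\bN)\leq kn\omega+O(uN+u^{-17}\Delta),\qquad\Gamma(\bN^\pm)\leq O(uN+u^{-17}\Delta).
\end{align}

\medskip\noindent\emph{Step 4: An unpredictable register.} Let $\bR$ be the set of registers outside $\bI$ at good positions. Then $|\bR|=O(N)$. For $K\subset\bR$ define
\[\cl(K):=\{a\in\bR:H(\ell_a|Y_\bI Y_K)<\tfrac12\log m\}.\]
This set increases with $K$. The signals $Y_\bI$ are functions of components of $\mathfrak S^n$ other than the keys $\alpha_\bR$. Hence
\[H(\alpha_\bR|Y_\bI Y_K)\geq|\bR|\log m-\Delta-|K|\log|\bL\times\bG|,\]
and subadditivity gives
\begin{align}\label{eq:closure}
|\cl(K)|\leq2\delta+O(|K|).
\end{align}

Let $K,F\subset\bR$ be disjoint, with $|F|\leq u^3$. Let $a\in\bR\setminus\cl(K)$, and suppose that $F$ contains neither $a$ nor a twin of $a$. Let $P$ be either $\{a\}$ or a pair of $\mathcal M$ containing $a$. Note that $P$ is disjoint from $K$, since $a\notin\cl(K)$. We claim that
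\begin{align}\label{eq:one}
S(Q_P|Q_\bI Q_KQ_F)\geq S(\pi_{|P|})-O(u^{-3}).
\end{align}
Let $E_0$ be the event that the realized label $\ell_a$ has conditional probability at most $m^{-1/4}$ given $Y_\bI Y_K$. At most $m^{1/4}$ labels have larger conditional probability, so
\[\tfrac12\log m\leq H(\ell_a|Y_\bI Y_K)\leq1+\tfrac14\log m+q(E_0)\log|\bL|.\]
Thus $q(E_0)=\Omega(1)$. Let $E$ be the part of $E_0$ on which $\ell_a$ differs from all labels in $F$. By \eqref{eq:nontwin}, also $q(E)=\Omega(1)$.

Fix a value of $Y_\bI Y_K$. Testing against Hermitian $X$ with $\|X\|\leq1$ and using Lemma \ref{lem:signals}(b), we get
\[\Big\|\E\Big[1_E\,(\psi_{Y_a}^{\otimes|P|}-\pi_{|P|})\otimes\bigotimes_{a'\in F}\psi_{Y_{a'}}\,\Big|\,Y_\bI Y_K\Big]\Big\|_1\leq\eta+2Lm^{-1/4}\leq2\eta.\]
So, conditioned on $E$, the state of $Q_PQ_\bI Q_KQ_F$ is within $O(\eta)$ of a product of $\pi_{|P|}$ with a state of the other systems. By \eqref{eq:stable}, removing the conditioning changes the state by $O(u^{-4})$. Now \eqref{eq:afw} proves \eqref{eq:one}.

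\medskip\noindent\emph{Step 5: A random subset of $\bR$.} For $J\subset\bR$ put $\Gamma'(J):=u|J|-S(Q_J|Q_\bI)$, which increases with $J$. Call $K$ \emph{dependent} if $a\in\cl(K\setminus a)$ for every $a\in K$. Unions of dependent sets are dependent. Hence $J$ has a largest dependent subset $K(J)$, and $K(J)$ increases with $J$. Call $a\in K(J)$ \emph{exceptional} if
\[a\in\cl(K(J\setminus a))\qquad\text{or}\qquad|K(J)|-|K(J\setminus a)|>u^3,\]
and let $x(J)$ be the number of exceptional registers. We claim that
\begin{align}\label{eq:chain}
\Gamma'(J)\leq\omega\mathcal M(J)+O(u^{-3})|J|+u\,x(J).
\end{align}
A set $J'$ with $K(J)\subsetneq J'\subset J$ is not dependent. It therefore contains some $a\notin\cl(J'\setminus a)$, and this $a$ lies outside $K(J)$. By \eqref{eq:one} with $F=\emptyset$, removing $a$ lowers $\Gamma'$ by $O(u^{-3})$. We repeat this until $K(J)$ remains.

Split $K(J)$ into the pairs of $\mathcal M$ that it contains and singletons. By strong subadditivity, $\Gamma'(K(J))$ is at most the sum over these blocks $P$ of
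\[u|P|-S(Q_P|Q_\bI Q_{K(J)\setminus P}).\]
If $P$ contains a non-exceptional $a$, apply \eqref{eq:one} with $K=K(J\setminus a)$ and $F=K(J)\setminus(K\cup P)$. The term is then at most $O(u^{-3})$ for a singleton and $\omega+O(u^{-3})$ for a pair. Any other term is at most $u|P|$. This proves \eqref{eq:chain}.

Now let $J$ be $\theta$-random in $\bR$ with $\theta\leq2\zeta$. For any increasing set-valued map $\Psi$, the expected number of $a\in J$ with $a\in\Psi(J\setminus a)$ is at most $\theta\,\E|\Psi(J)|$. Taking $\Psi=\cl$ and using \eqref{eq:closure}, we obtain
\[\kappa(\theta):=\E|K(J)|=O(\delta+\zeta^2N).\]
Taking $\Psi(J)=\cl(K(J))$, we see that the expected number of exceptional registers of the first kind is $O(\delta+\zeta^3N)$. For the second kind we use the Margulis-Russo formula, which follows by differentiating the product measure:
\[\theta\kappa'(\theta)=\E\sum_{a\in J}\big(|K(J)|-|K(J\setminus a)|\big).\]
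By the mean value theorem some $\theta\in[\zeta,(1+1/u)\zeta]$ has $\kappa'(\theta)\leq u\kappa(2\zeta)/\zeta$. For this $\theta$, the expected number of registers of the second kind is at most $u^{-3}\theta\kappa'(\theta)=O(\delta+u^{-2}\zeta^2N)$.

Insert these bounds in \eqref{eq:chain}. Use $\theta^2\leq(1+3/u)\zeta^2$ and the monotonicity of $\Gamma'$. For a $\zeta$-random $J\subset\bR$ this gives
\[\E\Gamma'(J)\leq\omega\zeta^2\mathcal M(\bR)+O(u^{-5}N+u\delta).\]
For general $J\subset\bN$, strong subadditivity gives $\Gamma(J)\leq\Gamma(J\cap\bI)+\Gamma'(J\cap\bR)+2ku\delta$. We combine this with \eqref{eq:ideal} and $|\mathcal M|=kn-N/2$. Since $\omega\to1$ as $u\to\infty$, we arrive at
\begin{align}\label{eq:fine}
\bar\Gamma\leq kn\omega\zeta^2-\tfrac13u^{-4}N+O(u^{-17})\Delta.
\end{align}

\medskip\noindent\emph{Step 6: Removing stability.} Let $q$ be any distribution with constant own colours, and take $Z$ from Lemma \ref{lem:stable} for the system $Q_\bN$. Steps 1 to 5 apply to each $q_z$. Let $\bar N$ and $\bar\Delta$ be the averages over $z$ of the resulting $N$ and $\Delta$. Then $\bar\Delta\leq\Delta_q+H(Z)$. Convexity and \eqref{eq:fine} give
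\begin{align}\label{eq:first}
kn\omega\zeta^2-\bar\Gamma_q\geq\tfrac13u^{-4}\bar N-O(u^{-17})\bar\Delta.
\end{align}

A second inequality will pay for the term $\bar\Delta$. Let $F$ and $F'$ be disjoint sets of registers, and let $J$ be $\zeta$-random in $F$. Adding the elements of $F$ one at a time and using supermodularity shows that
\[\E\Gamma_q(F'\cup J)\leq(1-\zeta)\Gamma_q(F')+\zeta\Gamma_q(F'\cup F).\]
Applying this to $F=\bN^+$ and then to $F=\bN^-$ gives
\[\bar\Gamma_q\leq\zeta^2\Gamma_q(\bN)+\zeta\Gamma_q(\bN^+)+\zeta\Gamma_q(\bN^-).\]
For the first term we use the choice of $Z$:
\[\Gamma_q(\bN)=\E\Gamma_{q_Z}(\bN)-I(Z;Q_\bN)\leq\E\Gamma_{q_Z}(\bN)-\gamma(\bar\Delta-\Delta_q).\]
For the other two we use convexity. With \eqref{eq:rough} we obtain
\begin{align}\label{eq:second}
kn\omega\zeta^2-\bar\Gamma_q\geq u^{-12}(\bar\Delta-\Delta_q)-O(u^{-1})\bar N-O(u^{-17})\bar\Delta.
\end{align}
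Average \eqref{eq:first} and \eqref{eq:second} with weights $1-u^{-4}$ and $u^{-4}$. The coefficient of $\bar N$ becomes $\frac13u^{-4}-O(u^{-5})$, and that of $\bar\Delta$ becomes $u^{-16}-O(u^{-17})$. For large $u$, independently of $n$ and $q$, it follows that
\[kn\omega\zeta^2-\bar\Gamma_q\geq\tfrac14u^{-4}\bar N-\Delta_q.\]
Finally, \eqref{eq:score} gives $\eps\,\E\sum_if_i\leq\eps n\val(T)+O(u^{-5})\bar N$. These two bounds imply \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
By Lemma \ref{lem:local} and Theorem \ref{thm:exact}, it suffices to find a local function whose optimal average decides the halting problem. Controlling dyadic frequencies by an embedded computation is familiar from tilings \cite{hochman}. Here the rules may also be violated, and we must bound the resulting gain linearly in the number of violations. We achieve this by deriving every configuration of the computation from two separate copies of its predecessor.

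\medskip\noindent\emph{Step 1: Three generators suffice.} In Lemma \ref{lem:bclv} write $k=k_e$ and number the generators $g_0,\ldots,g_{k-1}$. Substitute for $g_i$ the commutator
\[[\,\mathsf a_1^{-i}\mathsf a_2\mathsf a_1^{i},\ \mathsf a_1^{-ki}\mathsf a_3\mathsf a_1^{ki}\,]\]
in three new generators. Every action of $\mathbb F_3$ then induces one of $\mathbb F_k$, so the statement for non-halting machines is preserved.

Suppose an action on $X$ satisfies $\Phi_e$ everywhere. After replacing $X$ by two copies, each $g_i$ is a commutator $[x_i,y_i]$ of permutations. Indeed, $g\sqcup g$ is conjugate to $g\sqcup g^{-1}$, which is a commutator of $g\sqcup\mathrm{id}$ with the swap. On $X^{\mathbb Z/k^2}$ let $\mathsf a_1$ shift the coordinates. For $0\leq i<k$ let $\mathsf a_2$ act as $x_i$ on coordinate $i$, and let $\mathsf a_3$ act as $y_i$ on coordinate $ki$. Both act trivially elsewhere. The two conjugates above then overlap only in coordinate $0$, where their commutator acts as $g_i$. So the new formula holds everywhere.

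We may thus assume that $\Phi_e$ uses only $\mathsf a_1,\mathsf a_2,\mathsf a_3$, with words of length at most $h_e$, and is in conjunctive normal form. We write it as a string. A literal is a word, listed in the order in which its letters act, followed by the sign $=$ or $\neq$. Each clause ends with a separator.

\medskip\noindent\emph{Step 2: A machine.} Fix a Turing machine with a one-sided, initially blank tape which does the following for $e=1,2,\ldots$. It writes $\Phi_e$ on an otherwise blank track. At a time $i_e$ it enters a state \textsc{test} with its head on cell $0$. At a later time $j_e$ it enters a state \textsc{prize} on cell $0$, where
\begin{align}\label{eq:delay}
2^{j_e-i_e}\geq|\bB_{h_e}|/\lambda_e
\end{align}
and the ball is taken in $\mathbb F_3$. These two states occur at no other times, and $i_1<j_1<i_2<\cdots$. Let $\xi_j$ be the configuration of the cells $0,\ldots,j$ at time $j$, including the head and its state. A fixed nearest-neighbour update rule turns $\xi_j$ into $\xi_{j+1}$. Put
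\[\vartheta:=\sum_{e\text{ halts}}2^{-j_e}.\]
Approximations of $\vartheta$ decide the halting problem. Given $e$, enumerate halting machines until their partial sum is certified to exceed $\vartheta-2^{-j_e}$. Machine $e$ halts if and only if it has appeared by then.

\medskip\noindent\emph{Step 3: The rules.} Our structures have partial injections $\mathsf r,\mathsf o,\mathsf c_0,\mathsf c_1,\mathsf a_1,\mathsf a_2,\mathsf a_3,\mathsf p$. Their subsets give each point three bits and a symbol, which is either a cell content of the machine or \emph{idle}.

A \emph{start} is a non-idle point outside the range of $\mathsf r$. Its forward orbit under $\mathsf r$ is a finite path, called a \emph{row}. Different rows are disjoint. A row with $j+1$ points has \emph{level} $j$, and its \emph{content} is its sequence of symbols. It is \emph{active} if the first bit of its start is set. It is a test row or a prize row if the symbol of its start shows the corresponding state. We impose four rules.
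\begin{itemize}
\item[(R1)] A row of level $0$ has content $\xi_0$. If $x$ is its point, then $\mathsf ox,\mathsf o^2x,\mathsf o^3x$ are defined and none of them is a row of level $0$.
\item[(R2)] For a row of level $j\geq1$ and $i\in\{0,1\}$, the map $\mathsf c_i$ sends its first $j$ points, in order, onto a row of level $j-1$, called a \emph{child}. The start of this child is outside the range of $\mathsf c_{1-i}$. The update rule turns the content of each child into the content of the row.
\item[(R3)] The children of an active row that is not a test row are active.
\item[(R4)] Each $\mathsf a_i^{\pm1}$ sends an active test row, in order, onto an active row with the same content. On an active test row, $\mathsf p$ fixes the start. If a point $x$ of the row carries a letter $\mathsf a$ of a word, then $\mathsf p\mathsf rx=\mathsf r\mathsf a\mathsf px$. For its other points that have a successor, $\mathsf p\mathsf rx=\mathsf rx$. Every clause contains a point $x$ that carries $=$ and has $\mathsf px=x$, or carries $\neq$ and has $\mathsf px\neq x$.
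\end{itemize}
These rules can be checked locally. To check that a map sends points in order onto a row, one checks that it sends the start to a start, commutes with $\mathsf r$, and sends the last point concerned to a point without successor. The second bit is copied along the row and records whether (R4) applies. The third records whether the current clause is already satisfied.

A point at which one of these local checks fails is a \emph{defect}. A row without defects is \emph{sound}, and it obeys the rules. Conversely, if all rows obey the rules and all other points are idle, the two auxiliary bits can be set so that there is no defect. Define the local function
\[\varphi(x):=7\cdot1[x\text{ is not a defect}]+1[x\text{ is the start of an active prize row}].\]
We show that the supremum of its average is $7+\vartheta/4$.

\medskip\noindent\emph{Step 4: Lower bound.} Fix $l$. Take $P$ complete binary trees of height $l$, and replace each node of height $j$ by a row with content $\xi_j$. Since $\sum_j(j+1)2^{-j}=4$, we can add idle points until there are $n=4P2^l$ points. There are $n/4$ rows of level $0$, so (R1) can be met.

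For each halting $e$ with $j_e\leq l$, activate all rows of levels $i_e,\ldots,j_e$. Arrange the rows of level $i_e$ as copies of an action that satisfies $\Phi_e$ everywhere. This is possible for suitable $P$. Rule (R4) then determines $\mathsf p$, which is injective because it permutes the points in each fixed position of these rows. There are no defects, and the average of $\varphi$ tends to $7+\vartheta/4$ as $l\to\infty$.

\medskip\noindent\emph{Step 5: Upper bound.} Consider a structure with $n$ points and $z$ defects. Let $n_j$ be the number of rows of level $j$ and $z_j$ the number of unsound ones, so $\sum_jz_j\leq z$. The quadruples in (R1) are disjoint, and no row occurs twice as a child of sound rows. Hence $n_0-z_0\leq n/4$ and $2(n_{j+1}-z_{j+1})\leq n_j$. This gives $n_j\leq2^{-j}n/4+\sum_{i\leq j}2^{i-j}z_i$, and so
\begin{align}\label{eq:halting}
\sum_{e\text{ halts}}n_{j_e}\leq\vartheta n/4+2z.
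\end{align}

Call a row of level $j$ \emph{genuine} if it is sound and has content $\xi_j$. Let $b_j$ count the other rows of that level. A sound row that is not genuine has two children, neither of which is genuine. Therefore $2\sum_j(b_j-z_j)\leq\sum_jb_j$, and so
\begin{align}\label{eq:fake}
\sum_jb_j\leq2z.
\end{align}

Suppose that machine $e$ does not halt. Let $X$ be the set of active rows with content $\xi_{i_e}$. Through their starts, the maps $\mathsf a_i$ induce partial injections of $X$, which we extend to permutations. Consider a row in $X$ all of whose translates by $\bB_{h_e}$ are sound. By (R4), at the sign following a word $v$ the map $\mathsf p$ points to the same position in the translate of the row by $v$. So this row satisfies $\Phi_e$. Lemma \ref{lem:bclv} yields $\lambda_e|X|\leq|\bB_{h_e}|z_{i_e}$.

Let $A_j$ count the active genuine rows of level $j$. By (R3), $2A_j\leq A_{j-1}+b_{j-1}$ for $i_e<j\leq j_e$. With $A_{i_e}\leq|X|$ and \eqref{eq:delay} we get
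\[A_{j_e}\leq2^{i_e-j_e}|X|+\sum_{i_e\leq j<j_e}b_j\leq z_{i_e}+\sum_{i_e\leq j<j_e}b_j.\]
By \eqref{eq:fake}, the sum of these numbers over all non-halting $e$ is at most $3z$.

An active prize row is either not genuine or is genuine of some level $j_e$. By \eqref{eq:halting}, \eqref{eq:fake} and the last estimate, there are at most $\vartheta n/4+7z$ such rows. The average of $\varphi$ is therefore at most $7+\vartheta/4$.

The other terms in \eqref{eq:capacity} are computable numbers. Approximations of $C(W,p)$ thus give approximations of $\vartheta$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:formula}]
The number \eqref{eq:nletter} is the maximum, over a rational polytope, of a computable function with a computable modulus of continuity. It can therefore be computed to any precision, uniformly in $n$. If either claim in (i) failed, $C(W,p)$ would be computable.

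For (ii) we use two results of Wilkie \cite{wilkie}; see also \cite{macintyre}. An exponential polynomial is an integer polynomial in $x_1,\ldots,x_r$ and $\exp x_1,\ldots,\exp x_r$. First, every set definable without parameters is a projection of the zero set of an exponential polynomial. Second, every nonempty zero set of this kind in $\mathbb R^r$ contains a nonsingular common zero of $r$ exponential polynomials. A definable number is thus a coordinate of such a nonsingular zero. Newton's method, started at a sufficiently close rational point, computes it. So $C(W,p)$ is not definable.
\end{proof}

\section{Appendix}
\begin{lemma}\label{lem:shuffle}
Let $\mathfrak U$ be a finite random variable independent of $\mathfrak S^n$, and let the $n$ inputs be functions of $(\mathfrak U,\mathfrak S^n)$. Then the outputs $B_1,\ldots,B_n$ satisfy
\[nC(W,p)\geq\sum_iS(B_i)-S(B^n|\mathfrak U).\]
\end{lemma}
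\begin{proof}
Arrange $rn$ channel uses in $n$ columns of length $r$. Let $\mathfrak V$ consist of $r$ independent copies of $\mathfrak U$ and of $n$ independent uniform permutations $\tau_i$ of $[r]$. For each $l\in[r]$, Alice applies the given encoder, with the $l$-th copy of $\mathfrak U$, to the uses $(\tau_1(l),1),\ldots,(\tau_n(l),n)$. This defines a classical-quantum channel without state whose input is $\mathfrak V$. Its output entropy given $\mathfrak V$ is $rS(B^n|\mathfrak U)$.

Now average over $\mathfrak V$. Each column of state-input pairs is i.i.d. Given their types, the columns are independent and uniform on their type classes. Hence the relative entropy between their joint distribution and the product of their distributions is at most $n|\bS||\bX|\log(r+1)$. By monotonicity, the average output has entropy at least $r\sum_iS(B_i)-n|\bS||\bX|\log(r+1)$.

The Holevo information of a classical-quantum channel is an achievable rate \cite{holevo,sw}. Dividing by $r$ and letting $r\to\infty$ proves the claim.
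\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Represent each subset as the set of fixed points of a generator. Represent each partial injection by a generator together with a subset, its domain. Every action then defines a structure. Since $vx=wx$ is equivalent to $w^{-1}vx=x$, a ball around $x$ is determined by the words of bounded length that fix $x$. So $\varphi$ defines a test. Conversely, the union of two copies of any structure arises in this way: extend the partial injections, and let the generator of a subset exchange the two copies outside that subset. Hence the two suprema agree.

To make the test loopless, take new generators $g_0',g_1',\ldots,g_k'$ and substitute $g_t:=(g_0')^{-1}g_t'$. This cannot increase the value. Given an action on $X$, put $g_0'(x,i):=(x,1-i)$ and $g_t'(x,i):=(g_tx,1-i)$ on $X\times\{0,1\}$. This action has the same average, and none of its generators has a fixed point.
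\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signals}]
We choose the states independently from the Haar measure and use a net argument in the style of \cite{hlsw}.

\emph{A tail bound.} Let $X$ be Hermitian on $\mathbb C^d\otimes\mathbb C^d$ with $\|X\|_2\leq d$, and put $F_X(\psi):=\tr\{X(\psi^{\otimes2}-\pi_2)\}$. Without changing $F_X$ or increasing the norm, we may take $X$ traceless and supported on the symmetric subspace. The mean of $\psi^{\otimes4}$ is the sum of the $24$ permutation operators divided by $d(d+1)(d+2)(d+3)$. The trace of $X\otimes X$ against a permutation is $0$, $\|X\|_2^2$, or $\|\tr_2X\|_2^2\leq d\|X\|_2^2$. Hence $\E F_X^2\leq24/d$.

Hypercontractivity on the sphere \cite{beckner} gives $(\E|F|^t)^{1/t}\leq(t-1)^2(\E F^2)^{1/2}$ for every polynomial $F$ of degree at most four and every $t\geq2$. With $t=d^{1/5}$, Markov's inequality yields, for large $d$,
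\begin{align}\label{eq:tail}
\mathbb P(|F_X(\psi)|>\eta/4)\leq2^{-d^{1/5}}.
\end{align}
This applies in particular if $\|X\|\leq1$, and so also to such operators on a single copy. Note that $\log|\bL\times\bG|$ is polynomial in $u$, whereas $d^{1/5}$ is exponential.

\emph{Property (a).} For different labels the mean overlap is $1/d$. For equal labels it is $(|\tr V|^2+d)/(d^2+d)$ with a non-scalar Clifford unitary $V$. Expansion in the Pauli basis shows that $|\tr V|^2$ is zero or the order of a proper subgroup of the Pauli group modulo phases. So the mean is at most $1/2+1/d$. By \eqref{eq:tail} and a union bound, all overlaps are below $0.7$ with probability tending to one.

\emph{Property (b).} We prove it with $\eta/2$ in place of $\eta$. Put $L_0:=d^{2u^3+4}$. For each $j$ and $r$, the operators $X$ admit an $\eta/8$-net in operator norm of size at most $d^{2L_0}$. If the property fails, some point of a net has more than $L$ labels that violate the inequality with threshold $\eta/4$. Choose witnesses $U,y_1,\ldots,y_r$ for each of these labels.

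The witnesses of one label involve at most $u^3$ other labels. By Tur\'an's theorem we can select $L_0=L/(2u^3+1)$ violating labels none of which occurs among the witnesses of another. Fix such a selection with its witnesses, and condition on the states of all other labels. The $L_0$ violations are then independent, and \eqref{eq:tail} applies to each. The failure probability is therefore at most
\[2(u^3+1)\big(d^2\,|\bL\times\bG|^{u^3+1}\,2^{-d^{1/5}}\big)^{L_0},\]
which tends to zero.

The same argument, with $r=0$ and an $\eta/4$-net in Hilbert-Schmidt norm, gives one more property, again with $\eta/2$ in place of $\eta$:
\begin{itemize}
\item[(b$'$)] If $\|X\|_2\leq d$, then all but at most $L$ labels $\ell$ satisfy $|F_X(\psi_{(\ell,U)})|\leq\eta$ for every $U$.
\end{itemize}
Rational pure states are dense, and we have left room in all inequalities. So there are rational states that satisfy (a), (b) and (b$'$).

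\emph{Property (c).} Let $\mu_0$ be uniform on $\bL'\times\bG$, and let $\rho:=\sum_y\mu(y)\psi_y^{\otimes2}$. The left-hand side of (c) is $D(\rho\|\pi_2)$. Put
\[R:=D(\mu\|\mu_0)\ln2=\sum_y\mu_0(y)\,\phi\big(\mu(y)/\mu_0(y)\big),\]
where $\phi(x):=x\ln x-x+1\geq(\sqrt x-1)^2$. Let $w$ be the $\mu$-probability of $\{\mu>m\mu_0\}$, and let $\mu'$ be $\mu$ with this set given weight zero. Then
\[w\leq R/(\ln m-1),\qquad\sum_y\big(\sqrt{\mu'(y)}-\sqrt{\mu_0(y)}\big)^2\leq R.\]
For $\|X\|_2\leq d$ we have $|F_X|\leq d$, and $F_X$ has $\mu_0$-mean zero by \eqref{eq:design}. The Cauchy-Schwarz inequality and (b$'$) give
\begin{align*}
\Big|\sum_y\mu'(y)F_X(\psi_y)\Big|^2&\leq2R\sum_y(\mu'(y)+\mu_0(y))F_X(\psi_y)^2\\
&\leq R\big(4\eta^2+2(m+1)Lm^{-2}d^2\big)\leq5\eta^2R.
\end{align*}
Thus $Y:=\sum_y\mu'(y)(\psi_y^{\otimes2}-\pi_2)$ satisfies $d^2\|Y\|_2^2\leq5\eta^2R$.

Every state $\sigma$ on the symmetric subspace obeys $D(\sigma\|\pi_2)\leq2u$. From $S(\sigma)\geq-\log\tr\sigma^2$ it also obeys $D(\sigma\|\pi_2)\leq2d^2\|\sigma-\pi_2\|_2^2$. If $w>1/2$, the first bound gives $D(\rho\|\pi_2)\leq4uw$. If $w\leq1/2$, then $\rho$ is a mixture of $\pi_2+Y/(1-w)$, with weight $1-w$, and another state on the symmetric subspace. Convexity then gives $D(\rho\|\pi_2)\leq20\eta^2R+2uw$. In both cases $D(\rho\|\pi_2)\leq6u^{-17}D(\mu\|\mu_0)$ for large $u$.
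\end{proof}

\end{document}
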